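\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathsf{m}}

\title{The saw is the worst one-peak periodic barrier\\ for the loss rate of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian motion with arbitrary drift is reflected at a periodic lower barrier and at a constant level $K$ above it. Fix the period and the distribution of the barrier's values. We prove that the increasing, saw-like arrangement maximises the loss rate at $K$ among barriers with one peak per period, and that the symmetric one-peak arrangement minimises it among all barriers. For a general L\'evy input with finite mean we prove a lower bound that is sharp for long periods. The Brownian ordering of shapes does not extend to the $M/M/1$ workload.
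\end{abstract}

\section{Introduction}

Let $X$ be a L\'evy process with $\E|X_1|<\infty$, and let $\varphi$ be a c\`adl\`ag function with period $s$ and values in $[0,a]$, where $a<K$. Reflecting $X$ at the lower barrier $A_t=\varphi(t)$ and at $K$ gives
\begin{equation}\label{model}
V_t=V_0+X_t+L^A_t-L^K_t\in[A_t,K].
\end{equation}
The nondecreasing processes $L^A$ and $L^K$ start from $0$ and grow only when $V=A$ and $V=K$, respectively (see \cite{BKR}). The loss rate is
\[
l(\varphi)=\lim_{t\to\infty}t^{-1}\E L^K_t .
\]
It equals $\E L_1^K$ for the stationary process with a uniformly distributed phase. We write $l_0(b)$ for the loss rate between constant barriers at distance $b$, and $\xi$ for the law of $\varphi(U)$ with $U$ uniform on $[0,s]$.

We ask how $l(\varphi)$ depends on the order in which the barrier takes its values. Two barriers with period $s$ and law $\xi$ stand out. The \emph{saw} $\varphi^{\#}$ is nondecreasing on $[0,s)$. The \emph{symmetric barrier} $\varphi^*$ is nonincreasing on $(0,s/2)$ and even, except at its jumps. When $X$ is a Brownian motion with drift we prove
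\begin{equation}\label{chain}
\int l_0(K-y)\,\xi(dy)\ \le\ l(\varphi^*)\ \le\ l(\varphi)\ \le\ l(\varphi^{\#}),
\end{equation}
where the last inequality requires $\varphi$ to have one peak per period. These inequalities hold for every drift, every period and every $K>a$. The last one is a case of a more general comparison, which shows for instance that a triangular wave loses more as it becomes more lopsided. The integral in \eqref{chain} is a lower bound on $l(\varphi)$ for every L\'evy input with finite mean. We do not determine the cases of equality.

Model \eqref{model} is due to Palmowski and \'Swi\k{a}tek \cite{PS}; see \cite{KBM} for a version with exponential delays. The barrier represents content that occupies the buffer but cannot yet be served. Their main example is the saw $t \bmod a$, in which this content builds up steadily and is released all at once. By \eqref{chain}, under Brownian traffic no other one-peak schedule with the same period and the same use of space loses more.

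Loss rates between constant barriers are well understood \cite{AP,AAGP}. For periodic barriers, \cite{PS} gives the bounds $l_0(K)\le l(\varphi)\le l_0(K-a)$ and states an exact formula and asymptotics in $K$. Our lower bound shows that this formula is not correct as stated (Remark \ref{rem}). The idea that fluctuating parameters worsen a queue goes back to Ross \cite{Ross}, and our proof of the lower bound uses sorting in the manner of Lorentz \cite{Lorentz} and Rolski \cite{Rolski}.

The closest work on the order of values in time concerns principal eigenvalues of periodic parabolic operators. Monotonicity in the frequency is proved in \cite{LLPZ}, and bounds for moving domains in \cite{Allwright}. Bogosel, Mazari-Fouquer and Nadin \cite{BMN} show that symmetric rearrangement of a potential in time is optimal for quadratic potentials and in two limiting regimes. We know of no earlier result identifying the worst one-peak arrangement.

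Our proof first lets the barrier act only at $n$ instants per period. Total positivity \cite{Karlin} then gives a four-point inequality for the normalised Hessian of the loss. One ingredient is a determinant inequality of the kind studied by Fomin \cite{Fomin}. The four-point inequality has the form of Kalmanson's condition for the travelling salesman problem \cite{Kalmanson}, and our minimiser is Supnick's tour \cite{Supnick}. The loss is not a sum over neighbouring pairs, so their exchange arguments do not apply. We make the exchanges along level sets of the loss instead, by a single-crossing argument like those of \cite{MS}.

Section \ref{sec:pr} develops these tools. Section \ref{sec:main} contains the theorems, their proofs and examples.

\section{Preliminaries}\label{sec:pr}

Besides c\`adl\`ag barriers we use \emph{slotted} ones. Let $\delta=s/n$ and $x\in(-\infty,K)^n$, with indices in $\Z_n$. The slotted barrier $x$ equals $x_k$ at time $k\delta$ and $-\infty$ at other times. Thus $V$ is reflected at $K$ at all times and is lifted to $x_k$, if necessary, at time $k\delta$. For either kind of barrier put
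\[
\Lambda_\varphi[t_0,t]=\sup\sum_{i=1}^r\big(X_{\tau_i}-X_{\sigma_i}+\varphi(\sigma_i)-K\big),
\]
the supremum being over $r\ge0$ and $t_0\le\sigma_1\le\tau_1\le\dots\le\sigma_r\le\tau_r\le t$. The next lemma is the known link between reflection and truncated variation (cf.\ \cite{LG}).

\begin{lem}\label{lem:var}
{\rm(i)} If $\varphi\le X+C\le K$ on $[t_0,t]$, then the negative variation of $C$ on $[t_0,t]$ is at least $\Lambda_\varphi[t_0,t]$.

{\rm(ii)} $\Lambda_\varphi[t_0,t]\le L^K_t-L^K_{t_0}\le\Lambda_\varphi[t_0,t]+K-\varphi(t_0)$.

{\rm(iii)} For every $t_0$ we have $l(\varphi)=\lim_{t\to\infty}t^{-1}\E\Lambda_\varphi[t_0,t]=\sup_{k\ge1}(ks)^{-1}\E\Lambda_\varphi[0,ks]$.
\end{lem}

\begin{proof}
The $i$th summand is at most $C_{\sigma_i}-C_{\tau_i}$. This gives (i) and the first inequality in (ii).

The c\`adl\`ag path $V$ crosses $[\sup\varphi,K]$ finitely often on $[t_0,t]$. So this interval splits into finitely many phases, in which alternately only $L^A$ or only $L^K$ grows. In each phase choose a time of contact with the relevant barrier after which the regulator grows by less than $\epsilon$ in that phase. Call these times $\sigma_i$ and $\tau_i$. By \eqref{model}, the growth of $L^K$ in its $i$th phase is at most the $i$th summand plus $2\epsilon$. If the first phase belongs to $L^K$, take $\sigma_1=t_0$, at an extra cost of at most $K-\varphi(t_0)$. This proves (ii).

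Finally, $\Lambda_\varphi$ is monotone and superadditive in the interval, so (iii) follows from periodicity and Fekete's lemma.
\end{proof}

In particular $l$ is nondecreasing in $\varphi$ and invariant under time shifts. The function $l_0$ is finite \cite{AP} and convex, hence continuous on $(0,\infty)$.

\emph{For the rest of this section $X_t=\mu t+B_t$, with $B$ a standard Brownian motion.} Any other positive variance reduces to this case by scaling space.

\begin{lem}\label{lem:cont}
There is a function $\omega$, depending only on $\mu$ and $K-a$, with $\omega(0+)=0$ and the following property. Let $\varphi,\psi\le a$ be barriers of either kind and let $\epsilon<1/2$. Suppose that for every $t$ there is $t'$ with $|t-t'|\le\epsilon$ and $\psi(t')\ge\varphi(t)-\epsilon$. Then $l(\varphi)\le l(\psi)+\omega(\epsilon)$.
\end{lem}

\begin{proof}
Let $V$ and $L^K$ correspond to $\psi$. Considering the last time of growth of $L^K$ shows that $V_t\ge V_{t'}-\max_{t'\le r\le t}(X_r-X_t)$ for $t'\le t$. Let $O_j$ be the largest oscillation of $X$ over subintervals of $[j-1,j+1]$ of length $2\epsilon$. Then
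\[
V_t\ge\varphi(t-\epsilon)-\epsilon-O_j,\qquad t\in[j,j+1),\ j\ge1.
\]
In $\Lambda_{\varphi(\cdot-\epsilon)}[1,t]$ we may keep only positive summands, and for these $X_{\tau_i}-X_{\sigma_i}>K-a$. Let $N_j$ be the maximal number of non-overlapping rises of this size in $[j,j+1]$. At most $1+N_j$ of the $\sigma_i$ lie in $[j,j+1)$, so by \eqref{model}
\[
\Lambda_{\varphi(\cdot-\epsilon)}[1,t]\le L^K_t+\sum_{1\le j\le t}(1+N_j)(\epsilon+O_j).
\]
By the strong Markov property $N_1$ has a geometric tail, and $O_1\to0$ in $L^2$ as $\epsilon\to0$. Take $\omega(\epsilon)=\E[(1+N_1)(\epsilon+O_1)]$.
\end{proof}

We now compute the loss per period $J(x)=s\,l(x)$ of a slotted barrier. Put $\rho(z)=e^{2\mu(K-z)}$ and $\m(dz)=\rho(z)\,dz$. Consider a Brownian motion with drift $-\mu$, started at $z<K$ and killed at $K$. Let $q(z)$ be the probability that it is killed by time $\delta$, and let $p(z,w)$ be its density at time $\delta$ with respect to $\m$. With $\alpha=K-z$ and $\beta=K-w$,
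\[
p(z,w)=\sqrt{\frac{2}{\pi\delta}}\;e^{-\mu(\alpha+\beta)-\frac{\mu^2\delta}{2}-\frac{\alpha^2+\beta^2}{2\delta}}\sinh\frac{\alpha\beta}{\delta},
\qquad
q(z)=\int_0^\delta\frac{\alpha}{\sqrt{2\pi t^3}}\,e^{-\frac{(\alpha+\mu t)^2}{2t}}\,dt .
\]
Thus $p$ is symmetric. For $0<b'<b$, both $\sinh(b'\alpha)/\sinh(b\alpha)$ and $\alpha/\sinh(b\alpha)$ decrease in $\alpha$. Hence, for $w<w'<K$,
\begin{equation}\label{tp}
\frac{p(z,w')}{p(z,w)}\quad\text{and}\quad\frac{q(z)}{p(z,w)}\quad\text{are nondecreasing in }z.
\end{equation}

Extend $x$ periodically to $\Z$ and put $T_kf(z)=\int_{x_k}^Kp(z,w)f(w)\,\m(dw)$. If all $x_k\ge b$, these operators contract the supremum norm on $[b,K)$ by the factor $\vartheta=1-q(b)<1$. So there are unique bounded solutions, positive and periodic in $k$, of
\[
u_{k+1}=q+T_ku_k,\qquad v_{k-1}=q+T_kv_k .
\]
Write $\bar u_k=u_k(x_k)$ and $\bar v_k=v_k(x_k)$. For integers $j<k$ define
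\[
g_{j,j+1}=p(\cdot,x_j),\qquad g_{j,k+1}=T_kg_{j,k},\qquad
\gamma(j,k)=\gamma(k,j)=\frac{g_{j,k}(x_k)}{\bar v_j\,\bar u_k}.
\]

\begin{lem}\label{lem:J}
The function $J$ is of class $C^2$ on $(-\infty,K)^n$ and is invariant under rotations and reflections of $\Z_n$. Moreover $\partial_iJ=\rho(x_i)\bar u_i\bar v_i>0$ and, for $i\not\equiv j \pmod n$,
\begin{equation}\label{hess}
\Gamma_{ij}:=-\frac{\partial_i\partial_jJ}{\partial_iJ\,\partial_jJ}=\sum_{r\in\Z}\gamma(i,j+rn).
\end{equation}
\end{lem}

\begin{proof}
Start from $w\le K$ and reflect only at $K$. At time $\delta$ the position and the loss are
\[
\min\Big\{w+X_\delta,\ K+\min_{r\le\delta}(X_\delta-X_r)\Big\}
\qquad\text{and}\qquad
\Big(w+\max_{r\le\delta}X_r-K\Big)^+ .
\]
By time reversal, the position is at most $z<K$ with probability $q(z)+\int_w^Kp(z,\cdot)\,d\m$; this is Siegmund's duality \cite{Siegmund}. Since $\mathbb{P}(\max_{r\le\delta}X_r>K-z)=\rho(z)q(z)$, the mean loss is $\int_{-\infty}^wq\,d\m$.

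It follows that $\mathbb{P}(V_{k\delta-}\le z)$ obeys the recursion for $u_k$, and so approaches $u_k(z)$ geometrically fast. In the limit, the mean loss between slots $k$ and $k+1$ is $\kappa-\int_{x_k}^Kqu_k\,d\m$, where $\kappa=\E\max_{r\le\delta}X_r$. Expanding $u_k$ gives
\begin{equation}\label{series}
J(x)=n\kappa-\sum_{j\le k}\int q(z_j)\,p(z_j,z_{j+1})\cdots p(z_{k-1},z_k)\,q(z_k)\prod_{i=j}^k\mathbf 1_{(x_i<z_i<K)}\,\m(dz_i).
\end{equation}
Here the pairs $(j,k)$ are counted modulo a common shift by $n$. As $p$ is symmetric, the invariance follows.

A derivative of order at most two of a term in \eqref{series} fixes at most two of the variables $z_i$ at $x_i$. It is therefore $O((k-j+1)^2\vartheta^{k-j})$, locally uniformly in $x$, and we may differentiate term by term. If $z_i$ is fixed, summing over the left end gives $\bar u_i$ and summing over the right end gives $\bar v_i$. This yields $\partial_iJ$. If $z_i$ and $z_k$ are fixed, with $i<k$, we obtain in the same way $-\rho(x_i)\rho(x_k)\bar u_i\,g_{i,k}(x_k)\,\bar v_k$. Summing over such pairs yields \eqref{hess}.
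\end{proof}

\begin{lem}[four-point inequality]\label{lem:four}
If $i_1,i_2,i_3,i_4$ are distinct points of $\Z_n$ in cyclic order, in either direction, then
\[
\Gamma_{i_2i_3}+\Gamma_{i_1i_4}\ \ge\ \Gamma_{i_1i_3}+\Gamma_{i_2i_4}.
\]
\end{lem}

\begin{proof}
{\bf Step 1.} Fix $j$. Let $F_k$, $k\ge j$, be positive functions with $F_{k+1}=\chi q+T_kF_k$, where $\chi\in\{0,1\}$. Put $R_k=g_{j,k}/F_k$ for $k>j$. We claim that $R_k(x_k)$ is nonincreasing in $k$.

By \eqref{tp}, the function $F_{j+1}/p(\cdot,x_j)$ is nondecreasing, because $T_j$ integrates only over $w>x_j$. So $R_{j+1}$ is nonincreasing. Suppose that $R_k$ is nonincreasing, and set $R_k(K)=0$. Then $R_{k+1}(z)$ is the mean of $R_k$ under the law on $[x_k,K]$ proportional to
\[
p(z,w)F_k(w)\,\m(dw)+\chi q(z)\,\mathrm{Dirac}_K(dw).
\]
By \eqref{tp}, this law increases with $z$ in the likelihood ratio order. Hence $R_{k+1}$ is nonincreasing, and it is bounded by $R_k(x_k)$. This proves the claim.

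{\bf Step 2.} Take integers $k_1<k_2<k_3<k_4$ and write $\gamma_{13}=\gamma(k_1,k_3)$, and so on. Step 1 with $j=k_1$ and $F=u$ gives $\gamma_{14}\le\gamma_{13}$. Reversing the barrier exchanges $u$ and $v$, so also $\gamma_{14}\le\gamma_{24}$. Step 1 with $j=k_2$ and $F_k=g_{k_1,k}$ gives $\gamma_{13}\gamma_{24}\le\gamma_{14}\gamma_{23}$. Therefore
\begin{equation}\label{line}
\gamma_{23}+\gamma_{14}-\gamma_{13}-\gamma_{24}\ \ge\ \frac{(\gamma_{13}-\gamma_{14})(\gamma_{24}-\gamma_{14})}{\gamma_{14}}\ \ge\ 0 .
\end{equation}

{\bf Step 3.} The assertion is unchanged if the four points are listed backwards. So we may take $i_1<i_2<i_3<i_4<i_1+n$. Apply \eqref{line} to $(i_1,i_2,i_3+rn,i_4+rn)$ for $r\ge0$, and to $(i_3+rn,i_4+rn,i_1,i_2)$ for $r<0$. In both cases
\[
\gamma(i_2,i_3+rn)+\gamma(i_1,i_4+rn)\ge\gamma(i_1,i_3+rn)+\gamma(i_2,i_4+rn).
\]
Sum over $r$ and use \eqref{hess}.
\end{proof}

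Call two vectors $d,e\in\mathbb R^n$ \emph{aligned} if the supports of $d^-,d^+,e^-,e^+$ lie in four disjoint arcs of $\Z_n$ that follow one another in this order, in either direction. Empty arcs are allowed. Thus $d$ and $e$ move height the same way round the circle, in separate places.

\begin{lem}[exchange]\label{lem:ex}
Let $d,e$ be aligned, and let $x$, $x+d$, $x+e$ and $x+d+e$ lie in $(-\infty,K)^n$. If
\[
J(x)\le J(x+e)=J(x+d+e)=:\lambda,
\]
then $J(x+d)\le\lambda$.
\end{lem}

\begin{proof}
Recall that $J$ is strictly increasing in each variable. If $d^+$ or $d^-$ vanishes, the hypothesis forces $d=0$. If $e^+=0$, it forces $e=0$. If $e^-=0$, the claim follows from monotonicity. So assume that none of the four parts vanishes, and define on $[0,1]^4$
\[
f(\alpha)=J\big(x+(\alpha_1-1)d^-+\alpha_2d^++(\alpha_3-1)e^-+\alpha_4e^+\big).
\]
We know that $f(1,0,1,0)\le\lambda=f(1,0,0,1)=f(0,1,0,1)$. We must show that $f(0,1,1,0)\le\lambda$.

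The partial derivatives $f_i$ are positive. Average Lemma \ref{lem:four} over the four supports, with weights proportional to $|d_i|\partial_iJ$ or $|e_i|\partial_iJ$ on each. This gives
\[
\frac{f_{24}}{f_2f_4}-\frac{f_{14}}{f_1f_4}-\frac{f_{23}}{f_2f_3}+\frac{f_{13}}{f_1f_3}\ \ge\ 0 .
\]
With $R=f_2/f_1$, the left side equals $(f_4^{-1}\partial_4-f_3^{-1}\partial_3)\log R$. So, for fixed $\alpha_1,\alpha_2$, the ratio $R$ is nondecreasing along a level curve of $f$ as $\alpha_4$ grows. Consequently
\begin{equation}\label{mrs}
f(\alpha_1,\alpha_2,\beta,0)=f(\alpha_1,\alpha_2,0,1)
\quad\Longrightarrow\quad
R(\alpha_1,\alpha_2,\beta,0)\le R(\alpha_1,\alpha_2,0,1).
\end{equation}
The level curve joining these two points exists by monotonicity and the implicit function theorem.

In the same way define $\eta=\eta(\theta)$, $0\le\theta\le1$, by $f(\eta,\theta,0,1)=\lambda$. Then $\eta(0)=1$, $\eta(1)=0$ and $\eta'=-R(\eta,\theta,0,1)$. The function $G(\theta)=f(\eta,\theta,1,0)-\lambda$ satisfies $G(0)\le0$ and
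\[
G'(\theta)=f_1(\eta,\theta,1,0)\,\big[R(\eta,\theta,1,0)-R(\eta,\theta,0,1)\big].
\]
Suppose that $G(\theta)>0$. As $f(\eta,\theta,0,0)<\lambda$, there is $\beta\in(0,1)$ with $f(\eta,\theta,\beta,0)=\lambda$, and $1-\beta\le G(\theta)/\min f_3$. By \eqref{mrs}, the bracket is at most $R(\eta,\theta,1,0)-R(\eta,\theta,\beta,0)$. Since $R$ is Lipschitz, there is a constant $C$ such that $G'\le CG$ wherever $G>0$. Gronwall's inequality gives $G(1)\le0$.
\end{proof}

Our first use of this lemma concerns polarisation, a classical tool for rearrangements in space \cite{BT}. Consider a reflection $i\mapsto i'=2t_0-i$ of $\Z_n$, where $2t_0\in\Z$. Let $H$ be one of the two open half-circles cut off by its axis. The vector $x^H$ is obtained from $x$ by putting, for each $i\in H$, the larger of $x_i,x_{i'}$ at $i$ and the smaller at $i'$.

\begin{lem}\label{lem:pol}
$J(x^H)\le J(x)$.
\end{lem}

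\begin{proof}
List $H$ in order as $i_1,i_2,\dots$. We use induction on the number of $k$ with $x_{i_k}\ne x_{i_k'}$. If there is none, then $x^H=x$. Otherwise let $j$ be the largest such $k$. Reflecting $x$ changes neither $J(x)$ nor $x^H$, so assume $x_{i_j}>x_{i_j'}$.

Replace these two entries by a common intermediate value, chosen by continuity so that the new vector $y$ has $J(y)=J(x)$. By induction $J(y^H)\le J(y)$. Put
\[
d=x-y=x^H-y^H,\qquad e=y-y^H .
\]
The supports of $d^-,d^+,e^-,e^+$ lie in $\{i_j'\}$, $\{i_j\}$, $\{i_{j-1},\dots,i_1\}$ and $\{i_1',\dots,i_{j-1}'\}$. So $d,e$ are aligned, and Lemma \ref{lem:ex} at the point $y^H$ gives $J(x^H)\le J(x)$.
\end{proof}

\section{Main results}\label{sec:main}

A c\`adl\`ag barrier $\varphi$ has \emph{one peak} if, for some $t_0\le t_1\le t_0+s$, it is nondecreasing on $[t_0,t_1)$ and nonincreasing on $[t_1,t_0+s)$. For $\inf\varphi<y<\sup\varphi$, the set $\{t\in[t_0,t_0+s):\varphi(t)>y\}$ is then an interval of length $s\,\xi((y,a])$. Denote its midpoint by $c_\varphi(y)$. The function $c_\varphi$ is constant for the symmetric barrier, and it is monotone when the barrier leans to one side.

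\begin{thm}\label{thm:saw}
Let $X$ be a Brownian motion with any drift. Let $\varphi$ and $\psi$ be one-peak barriers with the same period and the same law $\xi$. If $c_\varphi$ is monotone and
\begin{equation}\label{contr}
|c_\psi(y)-c_\psi(z)|\le|c_\varphi(y)-c_\varphi(z)|\qquad\text{for all }y,z,
\end{equation}
then $l(\psi)\le l(\varphi)$. In particular, every one-peak barrier $\psi$ satisfies
\[
l(\psi)\le l(\psi^{\#}).
\]
\end{thm}

\begin{proof}
We prove a slotted version by induction in Steps 1--3, and pass to the limit in Step 4.

A \emph{tower} is a vector
\[
x=h_0+\sum_{k=1}^r(h_k-h_{k-1})\mathbf 1_{I_k},\qquad h_0\le\dots\le h_r<K,
\]
where $I_1\supset\dots\supset I_r$ are nonempty intervals of fewer than $n$ integers, read modulo $n$. Its \emph{offset} $\Delta_k$ is the midpoint of $I_{k+1}$ minus the midpoint of $I_k$.

\medskip
\noindent\emph{Claim. If towers $x,x'$ have the same heights $h_k$ and lengths $|I_k|$, and $|\Delta_k'|\le\Delta_k$ for all $k$, then $J(x')\le J(x)$.}
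\medskip

We use induction on the number of nonzero offsets of $x$, with $r$ arbitrary. If there is none, $x'$ is a rotation of $x$. Otherwise let $j$ be the smallest index with $\Delta_j>0$. Reflecting $x'$ if necessary, assume $\Delta_j'\ge0$.

{\bf Step 1: equalising the lowest offset.} The intervals $I_1,\dots,I_j$ have a common midpoint $c$. The number $D=\Delta_j-\Delta_j'$ is an integer, since the lengths agree. Take $t_0=c+D/2$ and $H=(t_0,t_0+n/2)$.

Polarisation acts on each level set separately. It fixes an arc whose midpoint lies in the closure of $H$, and reflects any other arc. So it fixes $I_{j+1},\dots,I_r$, whose midpoints lie in $[c+\Delta_j,c+n/2)$, and it translates $I_1,\dots,I_j$ by $D$. Thus $x^H$ is the tower $x$ with $\Delta_j$ replaced by $\Delta_j'$.

By Lemma \ref{lem:pol} we may replace $x$ by $x^H$. If $\Delta_j'=0$, the induction hypothesis finishes the proof. From now on $\Delta_j=\Delta_j'>0$.

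{\bf Step 2: centring the valley at constant loss.} Rotate $x'$ so that $I_{j+1}'=I_{j+1}$. Then $x$ and $x'$ agree on the arc complementary to $I_{j+1}$. Let $w_1,\dots,w_m$ be their values there, in the order of time. The first $m-2\Delta_j$ values form a symmetric sequence that falls and then rises, and the remaining ones equal $h_j$. Put $i_0=\lceil(m-2\Delta_j)/2\rceil$. Then $w$ is nonincreasing up to $i_0$ and nondecreasing afterwards, and $w_i\le w_{m+1-i}$ for $i\le(m+1)/2$.

For $0\le\theta\le1$ define a symmetric sequence by
\[
w^\theta_i=w^\theta_{m+1-i}=(1-\theta)\,w_{\min(i,i_0)}+\theta\,w_{m+1-i},\qquad i\le(m+1)/2 .
\]
It is nonincreasing on its first half, it is bounded by $h_j$, and $w^0\le w\le w^1$. Let $y$ and $y'$ be obtained from $x$ and $x'$ by replacing $w$ with $w^\theta$. By continuity we can choose $\theta$ so that $J(y)=J(x)$.

The vectors $y,y'$ are again towers with common heights and lengths. Their offsets vanish below $I_{j+1}$ and are unchanged above it. By induction, $J(y')\le J(y)$.

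{\bf Step 3: restoring the valley.} Put $d=x-y=x'-y'$ and $e=y-y'=x-x'$.

The vector $d$ vanishes on $I_{j+1}$ and equals $w-w^\theta$ on the complementary arc. This sequence is nonpositive for $i\le i_0$, nondecreasing for $i_0\le i\le(m+1)/2$, and nonnegative for $i\ge(m+1)/2$. So its negative entries precede its positive ones.

The vector $e$ is supported in $I_{j+1}$. Each $I_k$ is a translate of $I_k'$ to the right, because $\Delta'\le\Delta$. Let $i,i^*\in I_{j+1}$ with $e_i<0<e_{i^*}$. Then $i\in I_k'$ lies to the left of $I_k$ for some $k$, and $i^*\in I_{k^*}$ lies to the right of $I'_{k^*}$ for some $k^*$. If $k\ge k^*$, then $i\in I'_{k^*}$. If $k\le k^*$, then $i^*\in I_k$. In both cases $i<i^*$.

Hence $d,e$ are aligned. Lemma \ref{lem:ex} at the point $y'$ gives $J(x')\le J(x)$, and the claim is proved.

{\bf Step 4: continuous time.} Assume that $\varphi$ is not constant. Fix $\epsilon$ and choose levels
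\[
\inf\varphi=h_0<h_1<\dots<h_r<h_{r+1}=\sup\varphi
\]
with gaps less than $\epsilon$. Put $\ell_k=s\,\xi((h_k,a])$. Round each of the numbers
\[
\ell_r,\qquad \ell_k-\ell_{k+1},\qquad 2\big(c_\varphi(h_{k+1})-c_\varphi(h_k)\big),\qquad 2\big(c_\psi(h_{k+1})-c_\psi(h_k)\big)\qquad(1\le k<r)
\]
towards zero to an even multiple of $\delta=s/n$. Rounding preserves the inequalities between their absolute values. So for large $n$ the rounded numbers, divided by $\delta$, specify the lengths and doubled offsets of two towers $x$ and $x'$. After reflecting $x$ if $c_\varphi$ is nonincreasing, the claim gives $l(x')\le l(x)$.

Up to a time shift, the intervals $\delta I_k$ and $\delta I_k'$ differ from the level intervals of $\varphi$ and $\psi$ by $O(r\delta)$ at their ends. For large $n$, two applications of Lemma \ref{lem:cont} therefore give
\[
l(\psi)\le l(x')+\omega(\epsilon)\le l(x)+\omega(\epsilon)\le l(\varphi)+2\omega(\epsilon).
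\]
Let $\epsilon\to0$.

Finally, $c_{\psi^\#}(z)-c_{\psi^\#}(y)=\frac s2\,\xi((y,z])$ for $y<z$. The level intervals of $\psi$ are nested, so $|c_\psi(z)-c_\psi(y)|$ cannot exceed this. Thus \eqref{contr} holds with $\varphi=\psi^\#$.
\end{proof}

The second result identifies the best barrier. Here the number of peaks is unrestricted.

\begin{thm}\label{thm:sym}
Let $X$ be a Brownian motion with any drift. Then $l(\varphi^*)\le l(\varphi)$ for every periodic c\`adl\`ag barrier $\varphi$ with values in $[0,a]$.
\end{thm}

\begin{proof}
Let $x_k=\varphi(k\delta)$. This slotted barrier lies below $\varphi$, so $l(x)\le l(\varphi)$. Among the permutations of $x$ that minimise $J$, choose one, $x^*$, that maximises
\[
\sum_ix_i^*\cos\big(2\pi(i-\tfrac14)/n\big).
\]
Suppose that $i$ is closer than $j$ to the point $\frac14$ of the circle, but $x_i^*<x_j^*$. Polarise in the reflection exchanging $i$ and $j$, with $\frac14\in H$. This strictly increases the sum, and by Lemma \ref{lem:pol} it does not increase $J$. That is a contradiction. Hence $x_i^*$ is a nonincreasing function of the distance from $i$ to $\frac14$, and $l(x^*)\le l(\varphi)$.

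Since $\varphi$ is c\`adl\`ag, the empirical law of $x$ converges weakly to $\xi$, and $\max x\to\sup\varphi$. For $|t|\le s/2$ we have $\xi([\varphi^*(t),a])\ge2|t|/s$. Fix $\epsilon$. For large $n$, uniformly in such $t$, at least $\max\{1,(2|t|-\epsilon)/\delta\}$ entries of $x$ are therefore at least $\varphi^*(t)-\epsilon$. In $x^*$ these entries occupy the slots nearest to $\frac14$, so one of them acts within time $\epsilon$ of $t$. Lemma \ref{lem:cont} gives $l(\varphi^*)\le l(x^*)+\omega(\epsilon)$. Let $\epsilon\to0$.
\end{proof}

The last result holds for a general input.

\begin{thm}\label{thm:frozen}
Let $X$ be any L\'evy process with $\E|X_1|<\infty$, and let $\varphi$ be a periodic c\`adl\`ag barrier with values in $[0,a]$. Then
\[
l(\varphi)\ \ge\ \int l_0(K-y)\,\xi(dy)\ =\ \lim_{T\to\infty}l\big(\varphi(\cdot/T)\big).
\]
\end{thm}

\begin{proof}
Divide a period into $n$ equal cells. Let $\underline z_1\le\dots\le\underline z_n$ be the infima of $\varphi$ over the cells, in increasing order. Let $V^1,\dots,V^n$ be driven by the same $X$, with the barriers $\varphi(\cdot+is/n)$, and let $V^{(1)}\le\dots\le V^{(n)}$ be their order statistics. At any time the $n$ phases lie in different cells, so $\underline z_i\le V^{(i)}\le K$.

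Sorting two vectors $b,b'$ does not increase $\sum_i(b_i-b_i')^+$. Hence the sum of the negative variations of the processes $V^{(i)}-X$ is at most the corresponding sum for the $V^i-X$. The latter is at most the total loss of the $n$ systems. By Lemma \ref{lem:var},
\[
l(\varphi)\ge\frac1n\sum_{i=1}^nl_0(K-\underline z_i).
\]

Now let $\overline z_i$ be the suprema over the cells. Apply Lemma \ref{lem:var}(ii) on each cell of $\varphi(\cdot/T)$, and Lemma \ref{lem:var}(iii) to the constant barriers $\overline z_i$. This gives
\[
l\big(\varphi(\cdot/T)\big)\le\frac1n\sum_{i=1}^nl_0(K-\overline z_i)+\frac{nK}{sT}.
\]
Both averages tend to $\int l_0(K-y)\,\xi(dy)$ as $n\to\infty$, since $l_0$ is continuous and $\varphi$ is Riemann integrable. The lower bound applies to $\varphi(\cdot/T)$ as well, and the theorem follows.
\end{proof}

\begin{rem}\label{rem}
For standard Brownian motion $l_0(b)=1/(2b)$. Put $\bar y=\int y\,\xi(dy)$. Theorem \ref{thm:frozen} and Jensen's inequality give
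\[
l(\varphi)>\frac1{2(K-\bar y)}
\]
for every nonconstant $\varphi$. The first theorem in Section 3 of the arXiv version of \cite{PS} gives equality here. The step that fails is the stationary identity $\E\int_0^1A_t\,dL^A_t=\E A_0\,\E L^A_1$ in Section 2 there, which by It\^o's formula for $V^2$ is equivalent to that equality.
\end{rem}

\begin{ex}
Let $\varphi_\theta$ rise linearly from $0$ to $a$ in time $\theta s$ and fall back linearly in time $(1-\theta)s$. Then $\xi$ is uniform, and $c_{\varphi_\theta}$ is linear with slope $(\theta-\frac12)s/a$. By Theorem \ref{thm:saw}, the Brownian loss rate is a nondecreasing function of $|\theta-\frac12|$. In particular the rising and falling saws have the same loss rate, whatever the drift.
\end{ex}

\begin{ex}
All the inequalities in \eqref{chain} can be strict. Let $X$ be standard Brownian motion and $K=4$. Let the barrier spend time $s/4$ at each of the levels $0,1,2,3$, and let $s\to\infty$.

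While the width $b=K-A$ is constant, $L^K_t+(V_t-A)^2/(2b)-t/(2b)$ is a martingale. Just before each jump of the barrier, $V$ is asymptotically uniform between the barriers. It follows that a jump from width $b$ to width $b'$ adds
\[
\frac{(b-b')^2}{6\max(b,b')}+\frac{b'-b}{3}+o(1)
\]
to the mean loss. The middle terms cancel over a period, so
\[
l(\varphi)=\frac{25}{96}+\frac{C}{72\,s}+o(1/s).
\]
Here $25/96$ is the integral in \eqref{chain}. We find $C=26$ for $\varphi^*$, $C=37$ for the order $0,1,3,2$, and $C=40$ for the saw.

The barriers $\varphi(k\,\cdot)$ also have period $s$ and law $\xi$. By Lemma \ref{lem:cont} their loss rates tend to $l_0(1)=1/2$ as $k\to\infty$. So the one-peak assumption in Theorem \ref{thm:saw} cannot be dropped.
\end{ex}

\begin{ex}
Theorems \ref{thm:saw} and \ref{thm:sym} do not hold for every L\'evy input. Take the $M/M/1$ workload $X_t=\sum_{i\le N_t}Y_i-t$, with $N$ Poisson of rate $\lambda$ and the $Y_i$ exponential. Let $s=a$ and let $\xi$ be uniform on $[0,a]$. Consider the falling saw $\check\varphi(t)=a-(t\bmod a)$.

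Under any barrier $\psi$ with these data, $V\ge a$ at some fixed phase of every period, and $V$ decreases at rate at most one. So $V$ eventually stays above a translate of $\check\varphi$, and Lemma \ref{lem:var} gives $l(\psi)\ge l(\check\varphi)$.

The inequality is strict for $\varphi^*(t)=|a-2t|$, $0\le t\le a$. Indeed, if both processes start from $a$, then $V^*\ge\check V$. If $t$ lies in the last third of a period and there was no arrival in $[t-K,t]$, then $V_t^*\ge\varphi^*(t)>\check\varphi(t)=\check V_t$. The loss intensity $\lambda\E(z+Y_1-K)^+$ is strictly increasing in the content $z$, so $l(\varphi^*)>l(\check\varphi)$.

Thus the falling saw, a worst one-peak barrier for Brownian input, is a best barrier for this queue.
\end{ex}

\begin{thebibliography}{99}

\bibitem{Allwright} {\sc Allwright, J.} (2022). Reaction-diffusion problems on time-periodic domains. arXiv:2210.11516.

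\bibitem{AAGP} {\sc Andersen, L. N., Asmussen, S., Glynn, P. W. and Pihlsg{\aa}rd, M.} (2015). L\'evy processes with two-sided reflection. In {\em L\'evy Matters V}, Springer, 67--182.

\bibitem{AP} {\sc Asmussen, S. and Pihlsg{\aa}rd, M.} (2007). Loss rates for L\'evy processes with two reflecting barriers. {\em Math. Oper. Res.} {\bf 32}, 308--321.

\bibitem{BT} {\sc Baernstein, A. and Taylor, B. A.} (1976). Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. {\em Duke Math. J.} {\bf 43}, 245--268.

\bibitem{BMN} {\sc Bogosel, B., Mazari-Fouquer, I. and Nadin, G.} (2025). Optimisation of space-time periodic eigenvalues. arXiv:2501.02900.

\bibitem{BKR} {\sc Burdzy, K., Kang, W. and Ramanan, K.} (2009). The Skorokhod problem in a time-dependent interval. {\em Stoch. Process. Appl.} {\bf 119}, 428--452.

\bibitem{Fomin} {\sc Fomin, S.} (2001). Loop-erased walks and total positivity. {\em Trans. Amer. Math. Soc.} {\bf 353}, 3563--3583.

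\bibitem{Kalmanson} {\sc Kalmanson, K.} (1975). Edgeconvex circuits and the traveling salesman problem. {\em Canad. J. Math.} {\bf 27}, 1000--1010.

\bibitem{Karlin} {\sc Karlin, S.} (1968). {\em Total Positivity}, Vol.~I. Stanford University Press.

\bibitem{KBM} {\sc Kella, O., Boxma, O. and Mandjes, M.} (2006). A L\'evy process reflected at a Poisson age process. {\em J. Appl. Probab.} {\bf 43}, 221--230.

\bibitem{LLPZ} {\sc Liu, S., Lou, Y., Peng, R. and Zhou, M.} (2019). Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator. {\em Proc. Amer. Math. Soc.} {\bf 147}, 5291--5302.

\bibitem{LG} {\sc {\L}ochowski, R. M. and Ghomrasni, R.} (2015). The play operator, the truncated variation and the generalisation of the Jordan decomposition. {\em Math. Methods Appl. Sci.} {\bf 38}, 403--419.

\bibitem{Lorentz} {\sc Lorentz, G. G.} (1953). An inequality for rearrangements. {\em Amer. Math. Monthly} {\bf 60}, 176--179.

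\bibitem{MS} {\sc Milgrom, P. and Shannon, C.} (1994). Monotone comparative statics. {\em Econometrica} {\bf 62}, 157--180.

\bibitem{PS} {\sc Palmowski, Z. and \'Swi\k{a}tek, P.} (2011). Loss rate for a general L\'evy process with downward periodic barrier. {\em J. Appl. Probab.} {\bf 48A}, 99--108. arXiv:1110.3827.

\bibitem{Rolski} {\sc Rolski, T.} (1986). Upper bounds for single server queues with doubly stochastic Poisson arrivals. {\em Math. Oper. Res.} {\bf 11}, 442--450.

\bibitem{Ross} {\sc Ross, S. M.} (1978). Average delay in queues with non-stationary Poisson arrivals. {\em J. Appl. Probab.} {\bf 15}, 602--609.

\bibitem{Siegmund} {\sc Siegmund, D.} (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. {\em Ann. Probab.} {\bf 4}, 914--924.

\bibitem{Supnick} {\sc Supnick, F.} (1957). Extreme Hamiltonian lines. {\em Ann. of Math.} {\bf 66}, 179--201.

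\end{thebibliography}
\end{document}
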